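# Fréchet inequalities with uneven bins via polynomial-size semidefinite optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that each of $d$ risk factors is described by a histogram with $b$ bins and that nothing is known about their dependence. If all bins have the same width, the worst-case probability that the aggregate position reaches a threshold is the value of a linear program of polynomial size. For uneven bins, computing it exactly is NP-hard. We show that even spacing can be dropped at the price of a relative error $\varepsilon$. For arbitrary bin edges we construct a semidefinite program of size polynomial in $d$, $b$ and $1/\varepsilon$ whose value is within a factor $1+\varepsilon$ of the sharp bound. Its constraints do not depend on the bin probabilities. The same construction gives a linear program of quasi-polynomial size $(db/\varepsilon)^{O(\log db)}$.

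With two bins, we obtain semidefinite relaxations of the minimum and maximum knapsack problems on $n$ items, of size $(n/\varepsilon)^{O(1)}$ and with gap at most $1+\varepsilon$ for all nonnegative objectives at once. To our knowledge, no polynomial-size linear or semidefinite relaxation of minimum knapsack with any bounded gap was known. The degree of the polynomial is large, and we make no claim of practical efficiency.

## 1 Introduction

A risk manager who holds an aggregate position $S_d=\sum_{i=1}^d X_i$ usually knows much more about the individual factors $X_i$ than about their joint behavior. Fréchet inequalities give the largest risk that is compatible with this marginal information.

We consider information in the form of histograms. Factor $i$ has real bin edges $t_{i1}<\dots<t_{ib}$, and it falls in $(t_{i,j-1},t_{ij}]$ with probability $p_{ij}$, where $t_{i0}=-\infty$. Moving mass to the right end of each bin can only increase the sum. The sharp upper bound on $\mathbb P(S_d\ge\beta)$ is therefore

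$$
F(p):=\max\Big\{\mathbb P\Big(\sum_{i=1}^d t_{i,J_i}\ge\beta\Big)\ :\ \mathbb P(J_i=j)=p_{ij}\ \text{ for all } i\in[d],\ j\in[b]\Big\}, \tag{P}
$$

where the maximum runs over all joint laws of the bin labels $J_1,\dots,J_d$. An unbounded last bin is covered by taking its edge so large that it forces the sum in (P) above $\beta$.

Uneven edges are common. Heavy-tailed losses are binned on a logarithmic or quantile scale, exposures differ between factors, and an empirical distribution has its atoms wherever the observations fell.

We ask whether (P) has a small convex formulation for such edges. By a formulation we mean a single linear or semidefinite program, built from the edges and the threshold, in which $p$ enters linearly. This is what allows the bound to be used inside a larger optimization problem, for instance when $p$ is itself uncertain.

### 1.1 Background

Van Parys, Goulart and Embrechts (2016) showed that the dual of a Fréchet problem can be written as a recursion over partial sums. On a common evenly spaced grid there are only $O(db)$ partial sums, and the recursion becomes an exact linear program of polynomial size. They single out the even spacing as the reason why their approach is tractable. Padmanabhan et al. (2021) give related pseudo-polynomial programs for integer-valued factors.

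For general edges there can be $b^d$ partial sums. Computing (P) exactly is NP-hard already for $b=2$ (Kreinovich and Ferson, 2006). The rearrangement algorithm of Puccetti and Rüschendorf (2012) accepts uneven data, but it has no optimality guarantee. One can approximate the value of (P) by using a knapsack approximation scheme (Ibarra and Kim, 1975) inside the ellipsoid method, in the manner of Karmarkar and Karp (1982). This gives no formulation, because the dynamic program in the scheme is rebuilt for every objective.

The obstacle is well known in integer programming. For $b=2$, the dual feasible set of (P) describes the valid covering inequalities of a knapsack set. Exact linear formulations of knapsack polytopes can require superpolynomial size (Pokutta and Van Vyve, 2013). For approximate formulations that serve all objectives at once, the best results we know are the following.

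* **Maximum knapsack.** Van Vyve and Wolsey (2006) asked for small relaxations with gap $1+\varepsilon$. The linear relaxations of Bienstock (2008) and the semidefinite relaxations of Karlin et al. (2011) have polynomial size for fixed $\varepsilon$, but the exponent grows with $1/\varepsilon$.
* **Minimum knapsack.** The exponentially many knapsack cover inequalities of Carr et al. (2000) give gap $2$. Bazzi et al. (2018) obtain gap $2+\varepsilon$ in size $\varepsilon^{-O(1)}n^{O(\log n)}$. The Lasserre hierarchy can have unbounded gap even at level $n-1$ (Kurpisz et al., 2017). Bienstock and McClosky (2012) reach gap $1+\varepsilon$, but their constraints depend on the objective.

### 1.2 Outline and contributions

Our main result is the following.

**Theorem 1.** *Let the edges $t_{ij}$ and the threshold $\beta$ be arbitrary real numbers, and let $0<\varepsilon\le1$. There is a semidefinite program of size $(db/\varepsilon)^{O(1)}$, with constraints independent of $p$ and objective linear in $p$, whose value $\widehat F(p)$ satisfies*

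$$
F(p)\le\widehat F(p)\le(1+\varepsilon)F(p)\qquad\text{for all histograms } p .
$$

*There is also a linear program of size $(db/\varepsilon)^{O(\log db)}$ with the same properties. For rational data, each program can be constructed in time polynomial in its size and the input length.*

The error is relative, so the guarantee remains meaningful for rare events, and the threshold $\beta$ is not perturbed. Section 5 draws two kinds of consequence.

(i) The result extends to ambiguous bin probabilities. It also extends to nonnegative nondecreasing losses, at a cost logarithmic in the ratio of their largest to their smallest positive value.

(ii) Both knapsack problems have semidefinite relaxations of size $(n/\varepsilon)^{O(1)}$ with gap at most $1+\varepsilon$. For linear relaxations of minimum knapsack and fixed $\varepsilon$, the gap attainable in size $n^{O(\log n)}$ drops from $2+\varepsilon$ to $1+\varepsilon$.

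We keep the recursion of Van Parys et al. (2016). After rounding, its auxiliary functions are sums of a few steps $\mathbb 1[y>u]$, but the positions $u$ range over an exponentially large set and depend on the dual solution. We replace these steps by surrogates that all lie in one space of small dimension.

Such surrogates can be obtained by hashing, as in randomized protocols for comparing integers (Nisan, 1993). Small error alone is not enough, however. A formulation corresponds to a protocol that is exact in expectation (Faenza et al., 2015), so the program must itself *prove* that the hashing errors are small. Section 3 constructs an equality test whose error bound has a short sum-of-squares proof. Section 4 turns it into a comparison that provably respects order and addition, and deduces Theorem 1.

### Notation

We write $[n]=\{1,\dots,n\}$ and $\langle\lambda,p\rangle=\sum_{i,j}\lambda_{ij}p_{ij}$. An integer $0\le y<2^m$ is identified with its bits $(y_0,\dots,y_{m-1})$, where $y_0$ is least significant. The symbol $\oplus$ denotes addition modulo two. For $z\in\{0,1\}^m$ we put $|z|=\sum_l z_l$. The vectors $z^{\ge l}$ and $z^{<l}$ are obtained by keeping the indicated coordinates and setting the others to zero. The size of a program counts its scalar variables, its linear constraints and the entries of its matrix inequalities.

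## 2 Fréchet problems with uneven bins

### 2.1 Fréchet duality

For a loss $\ell\ge0$, let $F_\ell(p)$ be the maximum of $\mathbb E\,\ell(\sum_i t_{i,J_i})$ over the joint laws in (P).

**Lemma 1** (Dual characterization). *We have*

$$
F_\ell(p)=\min\Big\{\langle\lambda,p\rangle:\ \lambda\ge0,\ \ \sum_i\lambda_{i,j_i}\ge\ell\Big(\sum_i t_{i,j_i}\Big)\ \text{ for all } \mathbf j\in[b]^d\Big\}.
$$

*Proof.* Without the condition $\lambda\ge0$, this is linear programming duality. Every feasible $\lambda$ satisfies $\sum_i\min_j\lambda_{ij}\ge0$. We can therefore make it nonnegative by adding constants with sum zero to its rows. This changes neither feasibility nor the objective. ∎

Call a label vector $\mathbf j$ *critical* if $\sum_i t_{i,j_i}\ge\beta$. Lemma 1 gives $F(p)=\min_{\lambda\in\Lambda}\langle\lambda,p\rangle$, where

$$
\Lambda:=\Big\{\lambda\ge0:\ \sum_i\lambda_{i,j_i}\ge1\ \text{ for all critical } \mathbf j\Big\}.
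$$

To prove Theorem 1, it suffices to give a small description of a set $\widehat\Lambda$ with

$$
(1+\varepsilon)\Lambda\subseteq\widehat\Lambda\subseteq\Lambda. \tag{1}
$$

If no vector is critical, then $\Lambda$ is the nonnegative orthant. If all vectors are critical, then $\Lambda=\{\lambda\ge0:\sum_i\min_j\lambda_{ij}\ge1\}$. Both sets have small linear descriptions, so we exclude these two cases from now on.

**Lemma 2** (Integer edges). *There are integers $w_{ij}\ge0$, $B\ge0$ and $2\le m\le O((db)^3)$ with $B<\sum_i\max_j w_{ij}<2^m$, such that $\mathbf j$ is critical if and only if $\sum_i w_{i,j_i}>B$. For rational data they can be found in polynomial time.*

*Proof.* We use the theorem of Frank and Tardos (1987). Given $t\in\mathbb Q^n$ and a positive integer $N$, it finds in polynomial time a vector $\bar t\in\mathbb Z^n$ with $\|\bar t\|_\infty\le2^{4n^3}N^{n(n+2)}$, such that $\operatorname{sign}(\bar t^\top z)=\operatorname{sign}(t^\top z)$ for all integer $z$ with $\|z\|_1<N$.

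Apply this to the vector of all edges and the threshold, with $N=d+2$. Real data can first be replaced by rational data with the same signs, since these signs form a finite system of linear equations and strict inequalities with integer coefficients. Finally put $w_{ij}=\bar t_{ij}-\min_k\bar t_{ik}$ and $B=\bar\beta-1-\sum_i\min_k\bar t_{ik}$. The bounds on $B$ hold because some label vectors are critical and some are not. ∎

### 2.2 Certificates of nonnegativity

A *parity* on $\{0,1\}^n$ is a function $\sigma\mapsto\bigoplus_{l\in S}\sigma_l$. The corresponding *Walsh function* is $\chi_S(\sigma)=(-1)^{\sum_{l\in S}\sigma_l}$. The Walsh functions form a basis of the real functions on the cube, and they are closed under multiplication.

**Definition 1** (Certificate cones). *A semidefinite certificate cone consists of all sums of squares of linear combinations of a fixed list of Walsh functions, which includes $\chi_\emptyset$. Its size is the length of the list.*

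*A linear certificate cone is given by a nonempty list of linear maps $h_s:\mathbb F_2^n\to\mathbb F_2^{r_s}$. It consists of all functions $\sum_s\varphi_s\circ h_s$ with $\varphi_s\ge0$. Its size is $\sum_s2^{r_s}$.*

The first kind are the sparse sums of squares of Fawzi et al. (2016). Membership in a cone of size $N$ is expressed by one positive semidefinite Gram matrix of order $N$, or by $N$ nonnegative variables, together with linear equations that match Walsh coefficients.

We write $f\preceq g$ when $g-f$ lies in a certificate cone, and we keep track of its size. The following rules hold for both kinds of cone, and the resulting lists are explicit.

* **(R1)** A nonnegative function that depends on only $r$ parities lies in a cone of size at most $2^r$, determined by those parities. In the semidefinite case, expand its square root. In particular, every linear certificate is also a semidefinite certificate of no greater size.
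* **(R2)** For cones of sizes $N$ and $N'$, the sums of their elements lie in a cone of size at most $N+N'$. The products lie in a cone of size at most $NN'$.
* **(R3)** An affine substitution $z=A\sigma\oplus u$ over $\mathbb F_2$ maps a cone into a cone of no greater size that does not depend on $u$. Indeed, $u$ only changes the signs of Walsh functions, or translates the arguments of the $\varphi_s$.

Because sizes multiply in (R2), we may add many certificates but multiply only a bounded number of them together.

## 3 Certified equality tests

Two strings are equal when their sum modulo two vanishes. We therefore look for a surrogate of $\mathbb 1[z=0]$.

**Definition 2** (Equality test). *Let $0<\delta<1$. An $(m,\delta)$-test of size $N$ is a function $K:\{0,1\}^m\to\mathbb R$ such that the inequalities*

$$
0\preceq K\preceq1,\qquad 1-K\preceq|z|, \tag{2}
$$

$$
z_lK\preceq\delta\qquad(0\le l<m) \tag{3}
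$$

*all hold in one certificate cone of size $N$.*

Thus $K(0)=1$, and $0\le K(z)\le\delta$ for $z\ne0$. The inequalities (2) hold for any linear hash family.

**Lemma 3.** *Let $K(z)$ be the probability that $h(z)=0$, where $h$ is drawn from a list of $H$ linear maps $\mathbb F_2^m\to\mathbb F_2^r$. Then (2) has a linear certificate of size $O(Hm2^r)$.*

*Proof.* By averaging, it suffices to treat one map $h$. The bounds $0\preceq\mathbb 1[h(z)=0]\preceq1$ follow from (R1). Put $I_l=\mathbb 1[h(z^{<l})\ne0]$. Then $I_l+z_l-I_{l+1}$ is a nonnegative function of the $r+1$ parities $h(z^{<l})$ and $z_l$. Summing over $l$ gives $I_m\preceq|z|$. ∎

It remains to certify (3). Our first test is the polynomial identity test of Schwartz (1980).

**Proposition 1** (Linear test). *There is an explicit $(m,\delta)$-test with a linear certificate cone of size $(m/\delta)^{O(\log m)}$.*

*Proof.* Let $k=\lceil\log_2m\rceil$, and let $q$ be the least power of two with $q\ge k/\delta$. Pad $z$ with zeros and index its coordinates by $\{0,1\}^k$. Let $P_z$ be the multilinear polynomial over $\mathbb F_q$ in $k$ variables that takes these values. For fixed $r\in\mathbb F_q^k$, the map $z\mapsto P_z(r)$ is linear over $\mathbb F_2$. Let $K(z)$ be the probability that $P_z(r)=0$ for uniform $r$. Lemma 3 gives (2).

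Fix a position $l=(l_1,\dots,l_k)$, and put $r^{(s)}=(r_1,\dots,r_s,l_{s+1},\dots,l_k)$. For fixed $r_1,\dots,r_{s-1}$, the value $P_z(r^{(s)})$ is an affine function of $r_s$. Its two coefficients are given by $2\log_2q$ parities of $z$. A nonzero affine function has at most one root, so (R1) gives

$$
\mathbb 1[P_z(r^{(s-1)})\ne0]\ \preceq\ \mathbb E_{r_s}\mathbb 1[P_z(r^{(s)})\ne0]+1/q .
$$

Average over $r_1,\dots,r_{s-1}$ and sum over $s$. Since $P_z(r^{(0)})=z_l$, we obtain $z_l\preceq1-K+\delta$. Multiplying by $z_l$ gives $z_lK\preceq\delta z_l\preceq\delta$. The total size is $O(mkq^{k+1})$. ∎

For polynomial size we use an expander code (Tanner, 1981; Sipser and Spielman, 1996) and sample its coordinates along an expander walk (Ajtai et al., 1987). Combining a code with a walk goes back to Naor and Naor (1993). Jeronimo et al. (2023) used sum-of-squares proofs of the distance of expander codes for list decoding, and inequality (4) below is of that kind. The point here is that the certificate for the whole walk still has polynomial size.

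**Proposition 2** (Semidefinite test). *There is an explicit $(m,\delta)$-test with a semidefinite certificate cone of size $(m/\delta)^{O(1)}$.*

*Proof.* Fix an even constant $\Delta$ so large that the following two facts hold.

* For every sufficiently large $n$, one can construct in polynomial time a $\Delta$-regular graph on $n$ vertices whose normalized adjacency matrix has all nontrivial eigenvalues in $[-1/50,1/50]$ (Alon, 2021).
* There is a binary linear code $\mathcal C_0$ of length $\Delta$, dimension at least $3\Delta/4$ and minimum distance at least $\Delta/25$. This is the Gilbert–Varshamov bound, since the binary entropy of $1/25$ is less than $1/4$.

Inner products and norms of vectors are normalized below, so that the all-ones vector $\mathbf 1$ has norm one.

*Step 1: a code with a certified gap.* Take the bipartite double cover of such a graph, with $m\le n\le O(m)$. It has $M=\Delta n$ edges. Consider the binary words on its edges whose restriction to the edges at each vertex lies in $\mathcal C_0$. They form a linear code of dimension at least $M-2n\Delta/4\ge m$. Choose a linear map $z\mapsto c(z)$ into this code such that every $z_l$ is a coordinate of $c(z)$. Each coordinate $c_e$ is a parity of $z$.

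For a vertex $\omega$, let $\rho_\omega$ be the indicator that $c_e=1$ for some edge at $\omega$. Put

$$
D=\frac1M\sum_ec_e,\qquad R=\frac1{2n}\sum_\omega\rho_\omega .
$$

By (R1) and the distance of $\mathcal C_0$, we have $\rho_\omega/25\preceq\Delta^{-1}\sum_{e\ni\omega}c_e$. Averaging gives $R\preceq25D$. Multiplying by $25D+R$ then gives $R^2\preceq625D^2$.

Again by (R1), we have $c_e\preceq\rho_\omega\rho_{\omega'}$ for each edge $e=\omega\omega'$. Let $W_0$ be the normalized adjacency matrix of the original graph. All real vectors $f,g$ satisfy

$$
\langle f,W_0g\rangle\le\Big(\frac{\langle\mathbf 1,f\rangle+\langle\mathbf 1,g\rangle}2\Big)^2+\frac1{50}\cdot\frac{\|f\|^2+\|g\|^2}2 .
$$

The difference of the two sides is a positive semidefinite quadratic form, and hence a sum of squares of linear forms. Substitute the left and right parts of $\rho$ for $f$ and $g$, and use $\rho_\omega^2=\rho_\omega$. This yields $D\preceq R^2+R/50\preceq625D^2+D/2$, that is,

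$$
D/1250\preceq D^2. \tag{4}
$$

Each $\rho_\omega$ involves at most $2^\Delta$ Walsh functions, so this certificate has size $m^{O(1)}$.

*Step 2: a walk on the coordinates.* Let $W$ be the normalized adjacency matrix of a second such graph, whose vertices are the $M$ coordinates of the code. Put $\Pi=\operatorname{diag}(1-c_e)$ and

$$
f_0=\mathbf 1,\qquad f_{s+1}=W\Pi f_s,\qquad Z_s=\|f_s\|^2 .
$$

Each entry of $f_s$ is a linear combination of at most $(2\Delta)^s$ Walsh functions of $z$. We have

$$
\|W\Pi f_s\|^2\preceq\tfrac12\langle\Pi\mathbf 1,f_s\rangle^2+\tfrac12\|\Pi f_s\|^2,
$$

$$
\langle\Pi\mathbf 1,f_s\rangle^2\preceq(1-D)Z_s,\qquad \|\Pi f_s\|^2\preceq Z_s .
$$

The first inequality comes from a positive semidefinite quadratic form in $\Pi f_s$, by the eigenvalue bound. The second is Cauchy–Schwarz: by Lagrange's identity, the difference of its sides is

$$
\frac1{2M^2}\sum_{e,e'}\big((1-c_e)f_s(e')-(1-c_{e'})f_s(e)\big)^2 .
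$$

In the third, the difference is $\|(I-\Pi)f_s\|^2$. Together they give $Z_{s+1}\preceq(1-D/2)Z_s$.

Multiply this inequality by $D$, and multiply (4) by $Z_s$. With $\mu=1-1/2500$, we obtain

$$
DZ_{s+1}\preceq\mu\,DZ_s. \tag{5}
$$

Let $k$ be the least integer with $M\mu^k\le\delta$, so that $k=O(\log(m/\delta))$. Put $K=Z_k$. Adding the inequalities (5) with the constant weights $\mu^{k-1-s}$ gives $DK\preceq\mu^kD\preceq\mu^k$. Since $z_l\preceq MD$, this proves (3).

Each certificate (5) has size $(m\Delta^k)^{O(1)}=(m/\delta)^{O(1)}$. The certificates for different $s$ were only added, so the total size is also $(m/\delta)^{O(1)}$.

Finally, $K$ is the probability that two independent $k$-step walks from a common uniform starting point see only zeros of $c(z)$ after the start. It is therefore given by $M\Delta^{2k}$ linear maps into $\mathbb F_2^{2k}$, and Lemma 3 proves (2) within the same size bound. ∎

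## 4 Fréchet inequalities with uneven histograms

The arguments in this section apply to either kind of certificate cone. Fix an $(m,\delta)$-test $K$ of size $N$.

### 4.1 Certified comparisons

One integer exceeds another when it has a one at the highest position where they differ. This suggests the following surrogate for $\mathbb 1[y>u]$.

**Definition 3** (Surrogate steps). *For $0\le u,y<2^m$ and $0\le l\le m$, put*

$$
K^u_l(y)=K\big((y\oplus u)^{\ge l}\big),\qquad G_u(y)=\sum_{l=0}^{m-1}K^u_{l+1}(y)\,y_l(1-u_l).
$$

Since $K\ge0$ and $K(0)=1$, we have

$$
G_u(y)\ge1\ \text{ for } y>u,\qquad G_u(0)=0. \tag{6}
$$

The function $K$ involves at most $N^2$ Walsh functions, and $u$ changes only their signs. Hence the constants and all the functions $G_u$ lie in one space $\mathcal A$ spanned by $O(mN^2)$ Walsh functions.

To express the relation $y'=y+w$ for a fixed integer $0\le w<2^m$, we use free bits $y$, $y'$ and $\kappa_1,\dots,\kappa_{m-1}$, and we set $\kappa_0=\kappa_m=0$. The $\kappa_l$ play the role of carries. Put

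$$
V_w=\sum_{l=0}^{m-1}V_{w,l},\qquad V_{w,l}=\mathbb 1[\,y_l+w_l+\kappa_l\ne y'_l+2\kappa_{l+1}\,].
$$

If $y'=y+w<2^m$, then $V_w=0$ for the true carries.

**Lemma 4** (Order and addition). *There are an absolute constant $C$ and an explicit certificate cone $\mathcal K$ in the variables $(y,y',\kappa)$, of size $(mN)^{O(1)}$, in which the following hold for all $0\le u,v,w<2^m$:*

$$
0\preceq V_w,\qquad 0\preceq G_u(y),\qquad G_v(y')\preceq1+Cm^3(\delta+V_w), \tag{7}
$$

$$
G_v(y')\preceq G_u(y)+Cm^3(\delta+V_w)\qquad\text{whenever } v\ge u+w. \tag{8}
$$

*Proof.* We use two kinds of basic certificate. The first are the nonnegative functions of the four bits $y_l,y'_l,\kappa_l,\kappa_{l+1}$, for some $l$. The second are the certificates (2) and (3), evaluated at a vector $(y\oplus u)^{\ge l}$ or $(y'\oplus u)^{\ge l}$.

By (R1) and (R3), all basic certificates lie in one cone of size $O(mN)$ that does not depend on $u$, $v$ or $w$. Every certificate below is a nonnegative combination of products of a bounded number of basic ones. Rule (R2) therefore provides $\mathcal K$. The first two claims in (7) are immediate.

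Write $V=V_w$. We write $f\approx g$ if $\pm(f-g)\preceq O(m^2)(\delta+V)$. Such a relation can be multiplied by any $h$ with $0\preceq h\preceq1$, because $h(\delta+V)\preceq\delta+V$.

*Step 1: comparing two tests.* Let $\zeta$ and $\zeta'$ be two of the vectors at which we evaluate $K$, and let $0\preceq h\preceq1$. Suppose that

$$
h\zeta'_l\preceq|\zeta|+V\quad\text{and}\quad h\zeta_l\preceq|\zeta'|+V\qquad\text{for all } l. \tag{9}
$$

Then (2) and (3) give

$$
0\preceq hK(\zeta)\big(1-K(\zeta')\big)\preceq K(\zeta)\,h|\zeta'|\preceq mK(\zeta)(|\zeta|+V)\preceq m(m\delta+V).
$$

The same holds with $\zeta$ and $\zeta'$ exchanged. The difference of the two products is $hK(\zeta)-hK(\zeta')$, so $hK(\zeta)\approx hK(\zeta')$.

*Step 2: removing one digit.* Put $z=y\oplus u$ and $K_l=K^u_l(y)$. Condition (9) holds for $h=1-z_l$, $\zeta=z^{\ge l}$ and $\zeta'=z^{\ge l+1}$. Also $z_lK_l\approx0$ by (3). Hence

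$$
K_l\approx(1-z_l)K_{l+1}. \tag{10}
$$

It follows that $K_{l+1}y_l(1-u_l)\preceq K_{l+1}z_l\approx K_{l+1}-K_l$. Summing over $l<n$, for any $n\le m$, gives

$$
\sum_{l<n}K_{l+1}\,y_l(1-u_l)\preceq K_n+O(m^3)(\delta+V). \tag{11}
$$

Relations (10) and (11) hold equally with $y'$ in place of $y$. The case $n=m$ proves the last claim in (7), since $K_m=1$.

*Step 3: order.* Let $u'<v$, and let $n$ be the highest position at which they differ. Then $u'_n=0$ and $v_n=1$. Consider $G_{u'}(y')-G_v(y')$. The terms with $l>n$ cancel. The term with $l=n$ is $K^v_{n+1}(y')\,y'_n$, and (10) gives $K^v_{n+1}(y')\,y'_n\approx K^v_n(y')$.

The terms of $G_{u'}(y')$ with $l<n$ are certified nonnegative. Those of $G_v(y')$ are bounded by (11). Therefore

$$
G_v(y')\preceq G_{u'}(y')+O(m^3)(\delta+V)\qquad\text{for } u'\le v. \tag{12}
$$

*Step 4: addition.* Let $u'=u+w<2^m$, and let $\gamma_0,\dots,\gamma_m$ be the carries of this addition, so that $\gamma_0=\gamma_m=0$. Keep $z$ and $K_l$ as in Step 2, and put

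$$
z'=y'\oplus u',\qquad K'_l=K^{u'}_l(y'),\qquad \xi_l=\kappa_l\oplus\gamma_l .
$$

Suppose that $V_{w,l}=\xi_l=0$. Then either of $z_l=0$ and $z'_l=0$ implies the other, and implies $\xi_{l+1}=0$. This gives the basic certificates

$$
\max(z'_l,\xi_{l+1})\preceq\xi_l+z_l+V_{w,l},\qquad \max(z_l,\xi_{l+1})\preceq\xi_l+z'_l+V_{w,l}.
$$

Adding them along the positions from $l$ to $n\ge l$ yields

$$
z'_n\preceq\xi_l+|z^{\ge l}|+V,\qquad z_n\preceq\xi_l+|z'^{\,\ge l}|+V .
$$

After multiplication by $h=1-\xi_l$, these imply (9) for $z^{\ge l}$ and $z'^{\,\ge l}$. Hence

$$
(1-\xi_l)K_l\approx(1-\xi_l)K'_l. \tag{13}
$$

Positions with different carries are handled by a telescoping term. Put

$$
\Psi_l=K'_l\,\mathbb 1[\kappa_l<\gamma_l]-K_l\,\mathbb 1[\kappa_l>\gamma_l],
$$

so that $\Psi_0=\Psi_m=0$. Fix $l$ and abbreviate

$$
s=y_l-u_l,\quad s'=y'_l-u'_l,\quad r=\kappa_l-\gamma_l,\quad r^+=\kappa_{l+1}-\gamma_{l+1}.
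$$

These four numbers lie in $\{-1,0,1\}$. Applying (10) to both terms of $\Psi_l$, we find

$$
K_{l+1}\mathbb 1[s=1]-K'_{l+1}\mathbb 1[s'=1]-\Psi_l+\Psi_{l+1}\ \approx\ \alpha K_{l+1}-\alpha'K'_{l+1}, \tag{14}
$$

where

$$
\begin{aligned}
\alpha&=\mathbb 1[s=1]+\mathbb 1[s=0,\ r=1]-\mathbb 1[r^+=1],\\
\alpha'&=\mathbb 1[s'=1]+\mathbb 1[s'=0,\ r=-1]-\mathbb 1[r^+=-1].
\end{aligned}
$$

Let $h=\mathbb 1[r^+=0]\big(\mathbb 1[s=1]+\mathbb 1[s=0,\ r=1]\big)$. We claim that $\alpha=\alpha'=h$ whenever $V_{w,l}=0$. In that case $s+r=s'+2r^+$, and there are three possibilities.

* If $r^+=1$, then $(s,r,s')$ is $(1,0,-1)$, $(0,1,-1)$ or $(1,1,0)$. In each case $\alpha=\alpha'=0$.
* If $r^+=-1$, then $(s,r,s')$ is $(-1,0,1)$, $(0,-1,1)$ or $(-1,-1,0)$. Again $\alpha=\alpha'=0$.
* If $r^+=0$, then $s'=s+r$. Each of $\alpha$, $\alpha'$ and $h$ is the indicator that $(s,r)$ is $(1,0)$, $(1,-1)$ or $(0,1)$.

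Thus $|\alpha-h|$ and $|\alpha'-h|$ are at most $2V_{w,l}$. These functions depend on four bits only, so $\alpha\approx h$ and $\alpha'\approx h$.

The right side of (14) is therefore $\approx h(K_{l+1}-K'_{l+1})$. This is $\approx0$ by (13), because $h=h(1-\xi_{l+1})$. The left sides of (14) sum to $G_u(y)-G_{u'}(y')$. Hence

$$
G_{u'}(y')\preceq G_u(y)+O(m^3)(\delta+V).
$$

Together with (12), this proves (8). ∎

### 4.2 The recursive formulation

Take $w_{ij}$, $B$ and $m$ from Lemma 2, and set

$$
\eta=\frac{\varepsilon}{4d},\qquad \delta=\frac{\eta}{Cm^3},\qquad \theta=\frac1{1-d\eta}.
$$

Our formulation is

$$
\begin{aligned}
\widehat F(p):=\inf\ \ &\langle\lambda,p\rangle\\
\text{s.t.}\ \ &\lambda\ge0,\quad \nu\in\mathbb R,\quad a_0,\dots,a_d\in\mathcal A,\\
&a_0(0)\le0,\qquad a_d=\theta\,(G_B-d\eta),\\
&\lambda_{ij}+a_{i-1}(y)-a_i(y')+\nu V_{w_{ij}}\in\mathcal K,\qquad i\in[d],\ j\in[b].
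\end{aligned}\tag{D}
$$

Let $\widehat\Lambda$ be the set of all $\lambda$ that extend to a feasible point of (D).

*Proof of Theorem 1.* Program (D) has $db$ cone constraints, each of size $(mN)^{O(1)}$. With Proposition 2, it is a semidefinite program of size $(db/\varepsilon)^{O(1)}$. With Proposition 1, it is a linear program of size $(db/\varepsilon)^{O(\log db)}$. The lists defining $\mathcal A$ and $\mathcal K$, and the Walsh coefficients of $G_B$, are computed directly from the explicit hash family. This gives the claim on construction time. It remains to prove (1).

*The inclusion $\widehat\Lambda\subseteq\Lambda$.* Let $\mathbf j$ be critical, and put $y^{(i)}=\sum_{s\le i}w_{s,j_s}$. Evaluate constraint $(i,j_i)$ at $y=y^{(i-1)}$, $y'=y^{(i)}$ and the true carries. Elements of $\mathcal K$ are nonnegative, so

$$
\lambda_{i,j_i}\ge a_i(y^{(i)})-a_{i-1}(y^{(i-1)}).
$$

Since $y^{(d)}>B$, summing over $i$ and using (6) gives $\sum_i\lambda_{i,j_i}\ge\theta(1-d\eta)=1$.

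*The inclusion $(1+\varepsilon)\Lambda\subseteq\widehat\Lambda$.* Let $\lambda\in\Lambda$. We round it as in the knapsack approximation scheme. Put

$$
T=\lceil2d/\varepsilon\rceil,\qquad q_{ij}=\lfloor(1+\varepsilon/2)T\lambda_{ij}\rfloor .
$$

Every critical $\mathbf j$ satisfies $\sum_iq_{i,j_i}\ge(1+\varepsilon/2)T-d\ge T$.

For $0\le i<d$ and integers $k<T$, define

$$
u_{i,k}=\max\Big\{\sum_{s\le i}w_{s,j_s}\ :\ (j_1,\dots,j_i)\in[b]^i,\ \sum_{s\le i}q_{s,j_s}\le k\Big\},
$$

with the value $-\infty$ if the set is empty. Put $u_{d,k}=B$ for $0\le k<T$. Then

$$
u_{i,k}\ge u_{i-1,k-q_{ij}}+w_{ij}\qquad(i\in[d],\ j\in[b],\ 0\le k<T). \tag{15}
$$

For $i<d$, this follows from the definition. For $i=d$, it holds because a label vector with $\sum_s q_{s,j_s}<T$ is not critical.

Set $G_{-\infty}=1$ and

$$
A_i=\frac1T\sum_{k=0}^{T-1}G_{u_{i,k}}\in\mathcal A .
$$

Apply (8) to each inequality (15), or apply (7) if its right side is $-\infty$. Averaging over $k$ gives

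$$
\begin{aligned}
A_i(y')&\preceq\frac1T\sum_{k=0}^{T-1}G_{u_{i-1,k-q_{ij}}}(y)+\eta+Cm^3V_{w_{ij}}\\
&\preceq\frac{q_{ij}}T+A_{i-1}(y)+\eta+Cm^3V_{w_{ij}} .
\end{aligned}
$$

For the second line, note that at most $q_{ij}$ terms have a negative second index, and each of them equals one. The remaining terms are distinct summands of $TA_{i-1}(y)$, whose other summands lie in $\mathcal K$.

Now put $a_i=\theta(A_i-i\eta)$ and $\nu=\theta Cm^3$. Then $a_0(0)=\theta G_0(0)=0$, and $a_d$ has the required form. The cone constraints of (D) hold with $\theta q_{ij}/T$ in place of $\lambda_{ij}$. Finally, $\theta\le1+\varepsilon/3$, so

$$
\theta q_{ij}/T\le(1+\varepsilon/3)(1+\varepsilon/2)\lambda_{ij}\le(1+\varepsilon)\lambda_{ij}.
$$

Nonnegative constants belong to $\mathcal K$, and hence $(1+\varepsilon)\lambda\in\widehat\Lambda$. ∎

The table $u_{i,k}$ depends on $\lambda$, but it is used only to exhibit a feasible point. The program (D) does not depend on it.

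## 5 Extensions

### 5.1 Value-at-Risk and monotone losses

Write $F_\beta$ and $\widehat F_\beta$ to show the threshold. The worst-case Value-at-Risk at tail level $\alpha$ is $v(\alpha)=\inf\{\beta:F_\beta(p)\le\alpha\}$. If $\widehat v$ is defined in the same way from $\widehat F_\beta$, then Theorem 1 gives

$$
v(\alpha)\le\widehat v(\alpha)\le v\big(\alpha/(1+\varepsilon)\big).
$$

Other monotone losses are handled by combining several thresholds.

**Corollary 1.** *Let $\ell\ge0$ be nondecreasing and not identically zero on the sums $\sum_it_{i,j_i}$. Let $\Gamma$ be the ratio of its largest to its smallest positive value on these sums. Then $F_\ell$ is approximated within a factor $1+\varepsilon$, for all $p$, by a semidefinite program of size $(db/\varepsilon)^{O(1)}(1+\log\Gamma)$ whose constraints do not depend on $p$.*

*Proof.* Let $\ell_0$ be the smallest positive value, and put $\ell_k=(1+\varepsilon)^k\ell_0$ for $0\le k\le\log\Gamma/\log(1+\varepsilon)$. Let $\beta_k$ be the least attainable sum whose loss is at least $\ell_k$. Let $\Lambda_k$ and $\widehat\Lambda_k$ satisfy (1) for this threshold. Minimize $\langle\lambda,p\rangle$ over

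$$
\bigcap_k\,(1+\varepsilon)\ell_k\widehat\Lambda_k .
$$

Every point of this set is feasible in Lemma 1. Indeed, a label vector with loss in $[\ell_k,(1+\varepsilon)\ell_k)$ is critical for $\beta_k$.

Conversely, if $\lambda$ is feasible in Lemma 1, then $\lambda/\ell_k\in\Lambda_k$ for every $k$. Hence $(1+\varepsilon)^2\lambda$ lies in the intersection. Replacing $\varepsilon$ by $\varepsilon/3$ completes the proof. ∎

### 5.2 Ambiguous bin probabilities

We next pass to the primal side. Let $\mathcal W$ be the span of the Walsh functions that occur in the cone constraints of (D). Consider a number $\tau\ge0$ and linear functionals $L_{ij}$ on $\mathcal W$ such that

$$
\begin{aligned}
&L_{ij}\ge0\ \text{ on }\mathcal K,\qquad L_{ij}(V_{w_{ij}})=0,\\
&\textstyle\sum_jL_{1j}(a(y))=\tau\,a(0) &&(a\in\mathcal A),\\
&\textstyle\sum_jL_{ij}(a(y'))=\sum_jL_{i+1,j}(a(y)) &&(a\in\mathcal A,\ i<d),\\
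&\textstyle\sum_jL_{dj}(G_B(y'))\ge\tau .
\end{aligned}\tag{16}
$$

In the semidefinite case, nonnegativity on $\mathcal K$ says that the matrix $(L_{ij}(\chi_S\chi_{S'}))_{S,S'}$ is positive semidefinite. In the linear case it is a list of linear inequalities. System (16) therefore obeys the size bounds of Theorem 1.

Let $\mathcal Q$ be the convex cone of all pairs $(x,\tau)$ with $x_{ij}=L_{ij}(1)$ for some solution of (16). Such pairs satisfy $x\ge0$ and $\sum_jx_{ij}=\tau$.

**Lemma 5.** *If $x$ is the incidence vector of a critical label vector, then $(x,1)\in\mathcal Q$. Every $(x,\tau)\in\mathcal Q$ satisfies $(1+\varepsilon)\langle\lambda,x\rangle\ge\tau$ for all $\lambda\in\Lambda$.*

*Proof.* For the first claim, let $L_{i,j_i}$ be evaluation at the true partial sums and carries, and let all other functionals vanish.

For the second, extend $(1+\varepsilon)\lambda$ to a feasible point of (D). Apply $L_{ij}$ to constraint $(i,j)$ and sum over $i$ and $j$. The terms with $a_1,\dots,a_{d-1}$ cancel, leaving

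$$
(1+\varepsilon)\langle\lambda,x\rangle\ge\sum_jL_{dj}(a_d(y'))-\tau a_0(0)\ge\theta(1-d\eta)\tau=\tau .\qquad∎
$$

**Corollary 2.** *For every nonempty set $\mathcal P$ of histograms on the given edges,*

$$
\sup_{p\in\mathcal P}F(p)\ \le\ \sup\{\tau:(x,\tau)\in\mathcal Q,\ x\le p,\ p\in\mathcal P\}\ \le\ (1+\varepsilon)\sup_{p\in\mathcal P}F(p).
$$

*Proof.* Given a joint law with marginals $p$, let $\tau$ be the probability that the label vector is critical. Let $x_{ij}$ be the probability that it is critical and $J_i=j$. Then $x\le p$, and $(x,\tau)\in\mathcal Q$ by Lemma 5. Conversely, $(x,\tau)\in\mathcal Q$ and $x\le p$ imply $\tau\le(1+\varepsilon)\langle\lambda,p\rangle$ for every $\lambda\in\Lambda$. ∎

If $\mathcal P$ is a semidefinite representable confidence region, the middle expression is a single semidefinite program.

### 5.3 Knapsack relaxations

**Theorem 2.** *Let $s_1,\dots,s_n$ and $\beta$ be positive real numbers, and let $0<\varepsilon\le1$.*

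*(i) Suppose that $\mathcal X=\{x\in\{0,1\}^n:s^\top x\ge\beta\}$ is nonempty. There is a convex set $\mathcal R\supseteq\mathcal X$ such that*

$$
\min_{x\in\mathcal X}c^\top x\le(1+\varepsilon)\inf_{x\in\mathcal R}c^\top x\qquad\text{for all } c\ge0 .
$$

*(ii) For $\mathcal X=\{x\in\{0,1\}^n:s^\top x\le\beta\}$, there is a convex set $\mathcal R\supseteq\mathcal X$ such that*

$$
\sup_{x\in\mathcal R}c^\top x\le(1+\varepsilon)\max_{x\in\mathcal X}c^\top x\qquad\text{for all } c\ge0 .
$$

*In both cases, $\mathcal R$ can be taken to be the projection of a semidefinite system of size $(n/\varepsilon)^{O(1)}$, or of a linear system of size $(n/\varepsilon)^{O(\log n)}$.*

*Proof.* For (i), take $d=n$, $b=2$, $t_{i1}=0$ and $t_{i2}=s_i$. Let $\mathcal R$ be the set of vectors $(x_{12},\dots,x_{n2})$ with $(x,1)\in\mathcal Q$. By Lemma 5, it contains $\mathcal X$.

Let $\mathrm{OPT}$ be the integer optimum. If it is zero, there is nothing to prove. Otherwise, $\lambda_{i1}=0$ and $\lambda_{i2}=c_i/\mathrm{OPT}$ define a point of $\Lambda$, and Lemma 5 gives the claim.

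For (ii), fix $x_i=0$ for every item with $s_i>\beta$, and discard these items. If the remaining items fit together, the unit cube is an exact description. Otherwise apply (i), with accuracy $\varepsilon'=\varepsilon/n$, to the complement $\mathbf 1-x$ and the demand $\sum_is_i-\beta$.

Put $\bar c=\sum_ic_i$. Each remaining item fits on its own, so $\bar c\le n\,\mathrm{OPT}$. Every point of the relaxation satisfies

$$
c^\top x\le\bar c-\frac{\bar c-\mathrm{OPT}}{1+\varepsilon'}\le\mathrm{OPT}+\varepsilon'\bar c\le(1+\varepsilon)\,\mathrm{OPT}.\qquad∎
$$

## 6 Conclusion

For worst-case tail probabilities, the recursive approach to Fréchet inequalities does not need evenly spaced bins once a relative error $\varepsilon$ is allowed. The exponentially many partial sums can be replaced by polynomially many parities of their digits, and a semidefinite constraint certifies that this loses little. The same construction gives fully polynomial semidefinite relaxations of both knapsack problems.

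Two questions remain. The exponents obtained from the expander constructions are far too large for computation, and it would be useful to reduce them. We have also not obtained a *linear* program of polynomial size. Semidefinite constraints are needed only in Proposition 2, so an $(m,\delta)$-test with a linear certificate of size $(m/\delta)^{O(1)}$ would settle that question too.
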